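\documentclass{amsart}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Fastest setpoint response with damped or real open-loop roots]{The fastest response to a setpoint change in time-delay feedback systems with damped or real open-loop roots}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The explicit setpoint response of PID controlled time-delay systems, obtained by Martelli for real open-loop roots, was proposed as a tool for tuning towards a deadbeat response. In this paper it is shown how far such tuning can go. The loops considered have one unit delay, an integrator and a proper real rational part of order at most $m$. The exponential decay rate of the response is maximized over the controller and the process together. If the open-loop roots lie in a sector of half-angle $\theta$ around the negative axis, with $0<\theta<\pi/2$, the best rate is $m^{\theta/(\pi-\theta)}$, up to factors depending only on $\theta$. If they are real, it is $\log m+o(1)$. In both cases a limit valid for every such loop is proved, and matching examples are constructed.
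\end{abstract}

\maketitle

\section{Introduction}
A controller is often judged by the speed with which the error disappears after a setpoint change. The ideal is the deadbeat response. For systems with a time delay, Martelli \cite{Ma} computed the setpoint response exactly by the method of steps, for loops of any order whose open-loop roots are real and simple. He noted that complex roots can be handled in the same way, and proposed the formulas as a basis for better tuning rules. They do not tell how much any rule can gain from a higher order, nor whether the assumption of real roots is a mere convenience.

Several results on the decay rate are available. Boussaada, Mazanti and Niculescu \cite{BMN} proved that a real characteristic root of the largest possible multiplicity is dominant. Their loops are translates of Pad\'e approximants of the exponential. For odd order $m$ the diagonal approximant has a real pole near $1.3255\,m$ \cite{BSV}, and hence a loop with an integrator can have a rate linear in $m$ when its roots are unrestricted. Balogh, Boussaada, Insperger and Niculescu \cite{BBIN} gave necessary conditions and sufficient conditions for reaching a prescribed rate with a given real-rooted process. Gulgonul \cite{Gu} treated the PI control of a pure delay, which is the case $m=1$, and showed that the best rate without overshoot is $2$. In numerical analysis real poles are known to lower the order of contact of a rational function with the exponential \cite{NW}, but that is a local statement which does not involve stability.

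None of these works gives the growth of the best rate with the order when the open-loop roots must be real, or must have a prescribed damping ratio. To find it is the aim of this paper.

The loop is described, as in \cite{Ma}, by
\begin{equation}\label{eq:loop}
\sum_{h=1}^{m}a_h\,y^{(h)}(t)=\sum_{h=0}^{m}b_h\bigl(f^{(h)}(t-1)-y^{(h)}(t-1)\bigr),
\end{equation}
where
\begin{itemize}
\item[-] $y$ is the controlled variable, $f$ is the setpoint, and the delay is the unit of time;
\item[-] $A(s)=\sum_{h=1}^m a_hs^h$ and $B(s)=\sum_{h=0}^m b_hs^h$ are real, and $a_m=1$;
\item[-] the open-loop roots $r_1,\dots,r_m$ are the zeros of $A$, counted with multiplicity; one of them is $0$, because of the integrator.
\end{itemize}
A PID controller in series with a strictly proper process gives such an equation. Conversely every such equation arises in this way, since a real polynomial of degree at least two has a real quadratic factor.

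The characteristic function and the \emph{rate} of the loop are
\begin{equation}\label{eq:rate}
\Delta(s)=A(s)+B(s)e^{-s},\qquad \rho(A,B)=-\sup\{\re s:\Delta(s)=0\}.
\end{equation}
Suppose that $b_0\ne0$ and that the common factors of $A$ and $B$ have been cancelled, which can only lower the order. After a unit setpoint step the error has the Laplace transform $A/(s\Delta)$. If the solution is instead matched with $m-1$ continuous derivatives, as in \cite{Ma}, the transform is $(\Delta-b_0e^{-s})/(s\Delta)$. In both cases every zero of $\Delta$ is a pole, so the error cannot be $O(e^{-\sigma t})$ with $\sigma>\rho(A,B)$. By the standard theory it is $O(e^{-\sigma t})$ for every $\sigma<\rho(A,B)$; see \cite[Ch.~1]{HVL}.

For $0\le\theta<\pi/2$ let
\[
\Sigma=\{-re^{i\varphi}:\ r\ge0,\ |\varphi|\le\theta\}.
\]
The nonzero points of this sector are the roots with damping ratio at least $\cos\theta$. The quantity studied here is
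\[
\rho_m(\theta)=\sup\{\rho(A,B):\ \text{the order is at most $m$ and all }r_p\in\Sigma\}.
\]
Its upper bounds are proved in Section 2, and the loops that match them are built in Section 3. Three auxiliary lemmas are proved in the appendices.

\section{Main results}

\begin{theorem}\label{th:sector}
Let $0<\theta<\pi/2$. There are positive constants $c$ and $C$, depending only on $\theta$, such that for all $m\ge1$
\[
c\,m^{\theta/(\pi-\theta)}\le\rho_m(\theta)\le C\,m^{\theta/(\pi-\theta)} .
\]
\end{theorem}

\begin{theorem}\label{th:real}
Every loop \eqref{eq:loop} whose open-loop roots are real, of any sign, satisfies
\begin{equation}\label{eq:realbound}
\rho(A,B)\le\frac{\log(m+1/\varepsilon)}{1-3\varepsilon}\qquad\text{for all }0<\varepsilon<\tfrac13 .
\end{equation}
For every sufficiently large $m$ there is a loop of order at most $m$, with simple real roots $r_p\le0$, whose rate is at least $\log m-m^{-1/60}$. In particular $\rho_m(0)=\log m+O(m^{-1/60})$.
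\end{theorem}

The last statement follows by taking $\varepsilon=m^{-1/2}$. As an illustration, for $m=99$ the choice $\varepsilon=0.03$ gives a rate below $5.4$, whereas the Pad\'e loop of the same order has a rate above $130$.

Throughout the paper $c$ and $C$, with or without numerical subscripts, are positive constants depending at most on $\theta$. A constant that may also depend on $\sigma$ is written $C_\sigma$. We put $\hat\phi(\omega)=\int\phi(t)e^{i\omega t}\,dt$ and $\Lambda(t)=\max(1-|t|,0)$. Then $\hat\Lambda\ge0$ everywhere and $\hat\Lambda\ge\frac12$ on $[-1,1]$.

\subsection{Auxiliary statements}
During the first step of the method of steps the loop is still open. Hence the sum of the open-loop modes,
\[
M(t)=\sum_{p=1}^m e^{r_pt},
\]
must be compatible on $0\le t\le1$ with the closed-loop spectrum. The first lemma makes this precise. It is a form of the Poisson--Newton trace formula (see \cite{MP} for Dirichlet series), combined with the classical monotonicity of the phase of a stable quasipolynomial \cite[Ch.~VII]{Le}.

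\begin{lemma}\label{lem:trace}
If $0<\sigma<\rho(A,B)$, there is a bounded function $\mu\ge0$ on the real line such that
\begin{equation}\label{eq:trace}
\int\hat\phi(\omega)\mu(\omega)\,d\omega=\phi(0)+\int_{-1}^1\phi(t)\,e^{\sigma|t|}M(|t|)\,dt
\end{equation}
for every continuous $\phi$ that vanishes outside $[-1,1]$ and has an integrable $\hat\phi$.
\end{lemma}

For $0<\theta<\pi/2$ let $\Omega=\{|\arg\zeta|\le\pi-\theta\}\cup\{0\}$ be the closure of the complement of $\Sigma$, and put
\[
\beta=\frac{\pi}{2\theta}>1,\qquad \gamma=\frac{\pi}{2(\pi-\theta)}\in(\tfrac12,1),\qquad \alpha_j=j^{1/\gamma}.
\]
The exponent in Theorem \ref{th:sector} is $\gamma/\beta$. The function $\re\zeta^\gamma$ is nonnegative on $\Omega$ and vanishes on its boundary.

\begin{lemma}\label{lem:product}
Let $P_k(\zeta)=\prod_{j>k}(1+\zeta/\alpha_j)$. Then
\begin{equation}\label{eq:P0}
\log|P_0(\zeta)|=\frac{\pi}{\sin\pi\gamma}\re\zeta^\gamma+O\bigl(\log(2+|\zeta|)\bigr)\qquad(\zeta\in\Omega).
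\end{equation}
Moreover there is an integer $k\ge\beta+1$, depending only on $\theta$, such that $|P_k(\zeta)|\le C(1+|\zeta|)^{-\beta-1}$ on $\Sigma$.
\end{lemma}

The third lemma turns an analytic design into a loop of finite order. For $\sigma>0$ the variable
\[
z=\frac{s}{s+2\sigma}
\]
maps the half-plane $H=\{\re s>-\sigma\}$ onto the unit disc. The point $z=e^{i\vartheta}$ corresponds to $s=-\sigma+i\sigma\cot(\vartheta/2)$.

\begin{lemma}\label{lem:rational}
There is an absolute constant $c_0>0$ with the following property. Let $A_0$ be a real monic polynomial of degree $n_0$, and let $g=A_0/(s+2\sigma)^{n_0}$. Let $\psi$ be analytic in $H$, continuous on $\overline H\cup\{\infty\}$ and real on the real axis, and let $e^s(e^\psi-g)$ be bounded in $H$. Suppose that the boundary function $v(\vartheta)=2\im\psi$ is of class $C^4$ on the circle and that
\begin{equation}\label{eq:phase}
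n-v'\ge\lambda,\qquad |v''|,\,|v'''|,\,|v''''|\le V,\qquad V^3\le c_0\lambda^4
\end{equation}
for an integer $n\ge n_0$ and numbers $V\ge\lambda\ge1$. Put $A=A_0\,(s+2\sigma)^{n-n_0}$. Then there is a real polynomial $B$ of degree at most $n$ such that $\Delta$ has no zeros in $H$. This remains true after a sufficiently small displacement of the roots of $A$.
\end{lemma}

\subsection{Upper bound for real roots}
Let $0<\sigma<\rho(A,B)$ and $\sigma_1=\sigma+\max r_p\ge\sigma$. Since the roots are real,
\[
e^{\sigma_1t}\le e^{\sigma t}M(t)\le m\,e^{\sigma_1t}\qquad(t\ge0).
\]
The function
\[
\phi(t)=2\Lambda\Bigl(\frac t\varepsilon\Bigr)-\Lambda\Bigl(\frac{t-1+\varepsilon}\varepsilon\Bigr)-\Lambda\Bigl(\frac{t+1-\varepsilon}\varepsilon\Bigr)
\]
has $\hat\phi(\omega)=\varepsilon\hat\Lambda(\varepsilon\omega)\bigl(2-2\cos((1-\varepsilon)\omega)\bigr)\ge0$. Therefore \eqref{eq:trace} gives
\[
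0\le2+2\varepsilon m\,e^{\sigma_1\varepsilon}-2\varepsilon\,e^{\sigma_1(1-2\varepsilon)} .
\]
It follows that $e^{\sigma_1(1-3\varepsilon)}\le m+1/\varepsilon$, which proves \eqref{eq:realbound}.

\subsection{Upper bound for damped roots}
Let $0<\theta<\pi/2$, let all $r_p$ lie in $\Sigma$, and let $\sigma<\rho(A,B)$. We may assume that $\sigma$ exceeds any given constant depending on $\theta$.

The modes can now cancel each other. We shall therefore build a test function whose transform has nonnegative real part on $\Sigma$, is not small at the root $0$, and is very small on the line $\re s=-\sigma$. It is obtained by approximating a Cauchy integral, in the manner of Dzyadyk's polynomial kernels \cite{DS}. In detail:

\smallskip
(1) \emph{The mass of $\mu$.} Apply \eqref{eq:trace} to $\Lambda(\sigma t)e^{-i\omega_0t}$ and use $|M|\le m$. This shows that the integral of $\mu$ over any interval of length $2\sigma$ is at most $2(\sigma+em)$. Since $\beta>1$, summation over such intervals gives
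\begin{equation}\label{eq:mass}
\int|-\sigma+i\omega|^{-\beta}\mu(\omega)\,d\omega\le C(m+\sigma)\sigma^{-\beta}.
\end{equation}

\smallskip
(2) \emph{An auxiliary entire function.} Fix $L$ with $L\cos\theta\ge\max\{20,\,4\gamma/(1-\gamma)\}$ and take $k$ from Lemma \ref{lem:product}. Put
\[
J=\lfloor\sigma/10\rfloor,\qquad d=LJ/\alpha_J,\qquad \zeta=s/d .
\]
Thus $d$ is comparable with $\sigma^{1-1/\gamma}$ and tends to $0$ as $\sigma$ grows. Define
\[
\Pi(s)=e^{s/2}\Bigl(\int_0^1e^{st/(2J)}\,dt\Bigr)^{J}\prod_{j=k+1}^J\Bigl(1+\frac{\zeta}{\alpha_j}\Bigr).
\]
Evaluating the integral shows that $|\Pi(s)|\le C_\sigma\max(1,e^{\re s})$ in the whole plane. We claim that
\begin{equation}\label{eq:Pi}
|\Pi(s)|\le C(1+|\zeta|)^{-\beta-1}\qquad\text{if }s\in\Sigma\text{ or }\re s\le-\sigma .
\end{equation}

Suppose first that $s\in\Sigma$ and $|s|\le LJ/2$. For $j>J$ we have $|\zeta|/\alpha_j\le\frac12$, and hence
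\[
|P_J(\zeta)|\ge\exp\Bigl(-2|\zeta|\sum_{j>J}\frac1{\alpha_j}\Bigr)\ge\exp\Bigl(-\frac{2\gamma|s|}{(1-\gamma)L}\Bigr)\ge|e^{s/2}| .
\]
The finite product in $\Pi$ equals $P_k/P_J$ and the integral has modulus at most $1$. So $|\Pi(s)|\le|P_k(\zeta)|$, and Lemma \ref{lem:product} applies.

In all remaining cases $\re s\le-10J$. The integral is then bounded by
\[
\min(1,4J/|s|)\le5(1+|s|/J)^{-1},
\]
and the product by
\[
(J^J/J!)^{1/\gamma}(1+|s|/J)^{J-k}\le e^{2J}(1+|s|/J)^{J-k}.
\]
Since $1\le J/d\le J^2$, we obtain
\[
|\Pi(s)|\le e^{-J}(1+|s|/J)^{-k}\le e^{-J}J^{2k}(1+|\zeta|)^{-k}.
\]
This completes the proof of \eqref{eq:Pi}.

\smallskip
(3) \emph{The test function.} Let $D\ge1$ be a constant to be fixed below, and let $\sigma$ be so large that $dD\le1$ and $J>k$. Let $\Gamma$ be the boundary of the half-strip $\{\re w\ge D/2,\ |\im w|\le D/2\}$, oriented with the exterior on its left. For $s=dw$ with $w\in\Gamma$, the integral in $\Pi$ has real part at least $\cos(1/(4J))$, and each linear factor has modulus at least $1+D/(2\alpha_j)$. Hence
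\begin{equation}\label{eq:Pilow}
|\Pi(dw)|\ge\frac{D}{4\alpha_{k+1}}\qquad(w\in\Gamma).
\end{equation}
Using the principal branch of the power, define
\[
\Phi(s)=\frac1{2\pi i}\int_\Gamma\Bigl(1-\frac{\Pi(s)}{\Pi(dw)}\Bigr)\frac{(D-w)^{-\beta}}{w-\zeta}\,dw .
\]
The quotient $(1-\Pi(s)/\Pi(dw))/(w-\zeta)$ is entire in $s$. It is bounded by $C_\sigma\max(1,e^{\re s})$, uniformly in $w\in\Gamma$. This is immediate for $|w-\zeta|\ge1$, and follows from the maximum principle for $|w-\zeta|<1$. Thus $\Phi$ is entire and $|\Phi(s)|\le C_\sigma\max(1,e^{\re s})$.

For $\re\zeta\le0$ the term $1$ in the integrand contributes $(D-\zeta)^{-\beta}$, by Cauchy's formula. The other term is estimated by \eqref{eq:Pi} and \eqref{eq:Pilow}, together with $|w-\zeta|\ge D/2$ and $\int_\Gamma|D-w|^{-\beta}|dw|=CD^{1-\beta}$. For $s\in\Sigma$ or $\re s=-\sigma$ the result is
\begin{equation}\label{eq:Phi}
|\Phi(s)-(D-\zeta)^{-\beta}|\le C_1\bigl(D(1+|\zeta|)\bigr)^{-\beta-1}\le C_1|D-\zeta|^{-\beta-1},
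\end{equation}
where $C_1$ does not depend on $D$.

For $\zeta\in\Sigma$ put $\delta=\theta-|\arg(D-\zeta)|\in[0,\theta]$. The distance of $D-\zeta$ from the sides of the sector $-\Sigma$ is $|D-\zeta|\sin\delta$, and it is at least $D\sin\theta$. Since $\delta\le\beta\delta\le\pi/2$,
\[
\re(D-\zeta)^{-\beta}=|D-\zeta|^{-\beta}\sin\beta\delta\ge D\sin\theta\,|D-\zeta|^{-\beta-1}.
\]
Now fix $D=\max(1,2C_1/\sin\theta)$. By \eqref{eq:Phi},
\begin{equation}\label{eq:test}
\re\Phi\ge0\ \text{ on }\Sigma,\qquad\re\Phi(0)\ge c,\qquad|\Phi(s)|\le C(d/|s|)^\beta\ \text{ on }\re s=-\sigma .
\end{equation}

\smallskip
(4) \emph{The bound.} The function $\Phi$ is integrable and square integrable on $\re s=-\sigma$. By its growth and the Paley--Wiener theorem,
\[
\Phi(s)=\int_0^1\phi(t)e^{(s+\sigma)t}\,dt,
\]
where $\phi$ is continuous on the real line and vanishes outside $[0,1]$. In particular $\phi(0)=0$, and the right-hand side of \eqref{eq:trace} equals $\sum_p\Phi(r_p)$. One of the roots is $0$, so \eqref{eq:test} and \eqref{eq:mass} give
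\[
c\le\re\sum_p\Phi(r_p)\le\int|\hat\phi|\,\mu\,d\omega\le C(m+\sigma)(d/\sigma)^\beta\le C(m+\sigma)\sigma^{-\beta/\gamma}.
\]
Since $\beta/\gamma>1$, this implies $\sigma\le Cm^{\gamma/\beta}$. The upper bound of Theorem \ref{th:sector} is proved.

\section{Examples}
Two families of loops are constructed. The first completes the proof of Theorem \ref{th:sector} and the second that of Theorem \ref{th:real}. In both cases the rate $\sigma$ is prescribed and large, and the order is estimated.

\subsection{Example no.\ 1: damped roots}
Let $0<\theta<\pi/2$ and $K=\sigma^{\beta/\gamma}$. We build a loop of order at most $CK$ and rate at least $\sigma$, with all its roots in $\Sigma$. The closed-loop transfer function $T$ is designed first, as a transcendental function. The open-loop roots are the points where $T=1$, so these points must be kept inside $\Sigma$.

\smallskip
(1) \emph{Elementary factors.} The Mittag-Leffler function $\sum_{n\ge0}x^n/\Gamma(1+n/\beta)$ is entire of order $\beta$ and finite type. It is bounded for $|\arg x|\ge\theta$ and asymptotic to $\beta\exp(x^\beta)$ on the positive axis \cite[\S18.1]{Er}. Setting $x=-\zeta$ and multiplying by a small constant, we obtain a real entire function $E$ and a constant $D_0\ge10$ such that
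\begin{gather*}
|E|\le1\ \text{ on }\Omega\cup\{|\zeta|\le1\},\qquad|E(\zeta)|\le\exp(C|\zeta|^\beta),\\
E(-D)\ge e^D\quad(D\ge D_0).
\end{gather*}
For $D\ge D_0$ the function
\[
u_D(\zeta)=\frac{1-E(D\zeta)/E(-D)}{1+\zeta}
\]
is real and entire. It satisfies
\begin{align}
|(1+\zeta)u_D(\zeta)-1|&\le e^{-D}&&(\zeta\in\Omega\text{ or }|D\zeta|\le1),\label{eq:u1}\\
|u_D(\zeta)|&\le(1+e^{-D})\exp\bigl(2|\zeta|+C|D\zeta|^\beta\bigr)&&(\text{all }\zeta).\label{eq:u2}
\end{align}
For \eqref{eq:u2}, use $|1+\zeta|^{-1}\le e^{2|\zeta|}$ when $|1+\zeta|\ge\frac12$, and the maximum principle in the remaining disc.

Put $D_j=D_0+2\log j$. The series $\sum e^{-D_j}$, $\sum1/\alpha_j$ and $\sum(D_j/\alpha_j)^\beta$ converge. By \eqref{eq:u1} the product
\[
u_{D_0}(\zeta)^l\prod_{j\ge1}u_{D_j}(\zeta/\alpha_j)
\]
converges locally uniformly and does not vanish at $0$. On $\Omega$ it is bounded by $C|1+\zeta|^{-l}|P_0(\zeta)|^{-1}$. Choose the integer $l$ large enough, depending on $\theta$, and let $F$ be this product normalized by $F(0)=1$. Then \eqref{eq:u2} and \eqref{eq:P0} give
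\begin{equation}\label{eq:F}
\begin{split}
|F(\zeta)|&\le C\exp(C|\zeta|^\beta)\quad\text{for all }\zeta,\\
|F(\zeta)|&\le C(1+|\zeta|)^{-9}\exp(-\re\zeta^\gamma)\quad\text{on }\Omega .
\end{split}
\end{equation}

\smallskip
(2) \emph{Insertion of the delay.} Let
\[
Q(x)=x\,\frac{x-L_1}{x+L_1},
\]
where $L_1>4$ is a large constant. On $\re x\ge-4$ the difference $Q(x)-x$ is bounded and $|Q(x)|\le C|x|$. We claim that, for some $C_2\ge1$,
\begin{equation}\label{eq:Q}
\re Q(x)\ge-C_2\re x^\gamma\qquad(x\in\Omega,\ \re x\ge-4).
\end{equation}
Fix $\theta'\in(\theta,\pi/2)$. If $|\arg(-x)|\le\theta'$, then $|x|\le4/\cos\theta'$. For $L_1$ large the argument of $Q(x)$ is then close to that of $-x$, and so $\re Q(x)\ge0$. At the other points $\re x^\gamma\ge c|x|^\gamma$, while $\re Q(x)\ge-C\min(|x|,1)$. This proves \eqref{eq:Q}.

Let $H_4=\{\re s\ge-4\sigma\}$. In this example put $d=\sigma(C_2\sigma)^{-1/\gamma}\le1$, and define
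\[
W(s)=F(s/d)\exp\bigl(-\sigma Q(s/\sigma)\bigr).
\]
By \eqref{eq:F} and \eqref{eq:Q}, $|W(s)|\le C(1+|s|/d)^{-9}$ on $\Omega\cap H_4$. Also $W(0)=1$ and $|W|\le C$ for $|s|\le d$. With the Schwarz lemma it follows that
\[
|W(s)-1|\le C_3|s|/d\qquad(s\in\Omega\cap H_4).
\]
Finally put
\[
\xi=8C_3\,s/d,\qquad T(s)=W(s)\,\frac{u_{D_0}(\xi)}{u_{D_0}(0)} .
\]
This function is analytic on $H_4$ and real on the real axis. It has the following properties.
\begin{itemize}
\item[a)] $T(0)=1$, and every solution of $T(s)=1$ in $H_4$ lies in $\Sigma$.
\item[b)] $|T(s)|\le C(1+|s|/d)^{-9}$ on $\Omega\cap H_4$, and $|e^sT(s)|\le C_\sigma$ on $H_4$.
\item[c)] $|T|\le e^{CK}$ on $H_4$.
\end{itemize}
Property b) holds because $F$ and $u_{D_0}$ are bounded on $\Omega$, $Q(x)-x$ is bounded, and $\Sigma\cap H_4$ is compact. On $\Sigma\cap H_4$ we have $|s|\le4\sigma/\cos\theta$, and $(\sigma/d)^\beta=CK$. So c) follows from b), \eqref{eq:u2} and \eqref{eq:F}.

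To prove a), write $T=ZW/(1+\xi)$ with
\[
Z=\frac{E(-D_0)-E(D_0\xi)}{E(-D_0)-E(0)} .
\]
For $s\in\Omega\cap H_4$ the Schwarz lemma gives
\[
|Z-1|\le\frac{2\min(1,D_0|\xi|)}{e^{D_0}-1}\le\min(1,|\xi|/4),
\]
and we know that $|W-1|\le|\xi|/8$. Hence $|ZW-1|\le|\xi|/2$. The equation $T=1$ means $ZW-1=\xi$, and so it forces $\xi=0$.

\smallskip
(3) \emph{Reduction to finite order.} We use the variable $x=s/\sigma$, in which the domains below do not depend on $\sigma$. By b) there is a constant $R>4/\cos\theta$ such that
\begin{equation}\label{eq:Tsmall}
|T|\le C|x|^{-9}\le\tfrac12\qquad(|x|\ge R,\ \re x\ge-4).
\end{equation}
Let $x_1,\dots,x_{n_0}$ be the zeros of $1-T$ in $\re x\ge-3$, with multiplicity. They lie in $|x|<R$. Map the half-plane $\re x>-4$ onto a disc with $x=R$ at the centre. Jensen's formula and c) then give $n_0\le CK$. Put
\[
A_0(s)=\prod_{j}(s-\sigma x_j),\qquad g=\prod_j\frac{x-x_j}{x+2}.
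\]
By a), $A_0$ is real, vanishes at $0$, and has all its roots in $\Sigma$.

The function $g/(1-T)$ is analytic and has no zeros in $\re x>-2$, and it tends to $1$ at infinity. Let $\psi$ be its logarithm with $\psi(\infty)=0$. Since $e^\psi-g=e^\psi T$, property b) shows that $e^s(e^\psi-g)$ is bounded in $H$. It remains to check \eqref{eq:phase}.

For $|x|\ge2R$ and $\re x>-2$ we have, with principal logarithms,
\begin{equation}\label{eq:psi}
\psi=\sum_j\Bigl[\log\Bigl(1-\frac{x_j}x\Bigr)-\log\Bigl(1+\frac2x\Bigr)\Bigr]-\log(1-T).
\end{equation}
In particular $|\psi|\le CK$ at $x=2R$. The function $(1-T)/g$ is analytic and bounded in $\re x\ge-4$. On the boundary line $|x+2|/|x-x_j|\le C$, so its modulus is at most $e^{CK}$ there, and hence in the whole half-plane. Thus $-\re\psi\le CK$ for $\re x>-2$. The Borel--Carath\'eodory inequality and Cauchy's estimates now bound $\psi$ and its first four derivatives by $CK$ on the segment $\re x=-1$, $|x|\le3R$.

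On the rest of the line $\re x=-1$ we use \eqref{eq:psi}. Each bracket is analytic in $1/x=(1-z)/(2z)$, and its first four derivatives in $\vartheta$ are bounded by $C$, also at $z=1$. By \eqref{eq:Tsmall} and Cauchy's estimates, $\log(1-T)$ and its first four derivatives in $x$ are $O(|x|^{-9})$. With $\eta=\im x$ we have $d/d\vartheta=-\frac12(1+\eta^2)\,d/d\eta$. So the first four derivatives of $\log(1-T)$ in $\vartheta$ are $O(|x|^{-1})$, and they extend continuously to $z=1$.

Consequently $v$ is of class $C^4$ and its first four derivatives are bounded by $V=C_4K$. For large $\sigma$, \eqref{eq:phase} holds with $\lambda=V$ and $n=\max(n_0,\lceil2V\rceil)\le CK$. Lemma \ref{lem:rational} gives a loop of order $n$ and rate at least $\sigma$. Its roots are those of $A_0$ and the point $-2\sigma$, so they all lie in $\Sigma$.

Taking $\sigma=cm^{\gamma/\beta}$ proves the lower bound of Theorem \ref{th:sector} for large $m$. The finitely many other values of $m$ are covered by reducing $c$, since $s+be^{-s}$ has a positive rate for small $b>0$.

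\subsection{Example no.\ 2: real roots}
Here $A_0=s$, so that $g=z$ and $A=s(s+2\sigma)^{n-1}$. We show that an order $n=(1+o(1))e^\sigma$ is enough for the rate $\sigma$.

Let $N=\lceil e^{\sigma/50}\rceil$ and $\ell=1+1/N$. Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$, with $\int\chi=1$ and $\hat\chi\ge0$. Define
\[
\kappa(t)=\nu\sum_{0<|j|<N}\Bigl(1-\frac{|j|}N\Bigr)N\chi\bigl(N(t-j\ell)\bigr),
\]
where $\nu>0$ is chosen so that $\int_0^\infty\kappa(t)e^{-\sigma t}\,dt=1$. The function $\kappa$ is even and vanishes on $[-1,1]$. The term $j=1$ alone shows that
\[
\nu\le\frac{e^{\sigma+2\sigma/N}}{1-1/N}\le e^\sigma\Bigl(1+\frac{C\sigma}N\Bigr).
\]
If $\mathcal F_N\ge0$ is the Fej\'er kernel, then
\begin{equation}\label{eq:fejer}
\hat\kappa(\omega)=\nu\,\hat\chi(\omega/N)\bigl(\mathcal F_N(\ell\omega)-1\bigr)\ge-\nu .
\end{equation}

Put $w=s+\sigma$ and
\[
G(t)=-2e^{-\sigma|t|}+\int\kappa(t')e^{-\sigma|t-t'|}\,dt',\qquad\psi=-\int_0^\infty\frac{G(t)}t\,e^{-wt}\,dt .
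\]
The normalization of $\kappa$ gives $G(t)=2\sinh\sigma t$ for $0\le t\le1$. Also $G$ decays exponentially. Hence $G(t)/t$ is integrable, and $\psi$ is analytic in $H$ and continuous on $\overline H\cup\{\infty\}$. For $\re w>\sigma$,
\[
\log z=\log\frac{w-\sigma}{w+\sigma}=-\int_0^\infty\frac{2\sinh\sigma t}t\,e^{-wt}\,dt .
\]
The two integrands agree up to $t=1$, so $\psi-\log z=O(e^{-\re w})$ for $\re w\ge\sigma+1$. It follows that $e^s(e^\psi-z)$ is bounded in $H$.

On the boundary $w=i\omega$ with $\omega=\sigma\cot(\vartheta/2)$, and
\[
\frac{dv}{d\omega}=\hat G(\omega)=\frac{2\sigma}{\sigma^2+\omega^2}\bigl(\hat\kappa(\omega)-2\bigr),\qquad\frac{d\omega}{d\vartheta}=-\frac{\sigma^2+\omega^2}{2\sigma}.
\]
Together with \eqref{eq:fejer} this gives
\[
v'(\vartheta)=2-\hat\kappa(\omega)\le2+\nu .
\]
Since $\hat\kappa$ is a Schwartz function, $v$ is smooth on the whole circle. The next three derivatives of $v$ are sums of a bounded number of terms $\omega^i\hat\kappa^{(j)}(\omega)$, with $i\le6$, $j\le3$ and coefficients $O(\sigma^3)$. Each term is bounded by the $L^1$ norm of the $i$th derivative of $t^j\kappa(t)$, which is at most $C\nu N^{10}$. As $\sigma\le N$ for large $\sigma$, we may take
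\[
V=Ce^\sigma N^{13},\qquad\lambda=e^\sigma/N,\qquad n=\lceil2+\nu+\lambda\rceil .
\]
Then $V^3/\lambda^4=Ce^{-\sigma}N^{43}$ tends to $0$, and \eqref{eq:phase} holds for large $\sigma$.

Lemma \ref{lem:rational} gives a loop of rate at least $\sigma$ and order
\[
n\le e^\sigma\bigl(1+C\sigma e^{-\sigma/50}\bigr).
\]
By the last statement of the lemma, the multiple root $-2\sigma$ can be split into distinct negative roots. For $\sigma=\log m-m^{-1/60}$ and large $m$ we have $n\le m$. Theorem \ref{th:real} is proved.

\section{Conclusion}
The position of the open-loop roots decides how closely a time-delay loop can approach a deadbeat response. To reach a large decay rate $\sigma$, the least order is comparable with $\sigma^2$ if the damping ratio must be at least $1/2$, and with $\sigma^3$ if it must be at least $1/\sqrt2$. With real roots it is $(1+o(1))e^\sigma$. Thus no tuning of the loops solved in \cite{Ma} can reduce the error asymptotically by a factor larger than $(1+o(1))m$ per delay interval, and some loops of that class come arbitrarily close to this factor as $m$ grows.

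These results concern the asymptotic rate only. No claim is made on the transient peak or on the robustness of the examples, and the best constants in Theorem \ref{th:sector} are not determined.

\appendix
\section{Proof of Lemma \ref{lem:trace}}
First, $|b_m|e^\sigma<1$. Indeed $\Delta(s+2\pi ij)/(2\pi ij)^m$ tends to $1+b_me^{-s}$ locally uniformly as the integer $j$ grows. If $b_m\ne0$, Hurwitz's theorem gives zeros of $\Delta$ whose real parts tend to $\log|b_m|$, and so $\log|b_m|\le-\rho(A,B)<-\sigma$.

It follows that $|\Delta(s)|/(1+|s|)^m$ has a positive lower bound on $\re s\ge-\sigma$. Hence
\[
U(w)=\frac12+\frac{\Delta'}{\Delta}(w-\sigma)
\]
is analytic and bounded for $\re w\ge0$. The function
\[
\Theta(s)=e^{-s-\sigma}\,\frac{\Delta(-2\sigma-s)}{\Delta(s)}
\]
is also analytic and bounded on $\re s\ge-\sigma$, and it has modulus $1$ on the boundary line. Therefore $|\Theta|\le1$. The inward derivative of $\log|\Theta|$ on that line is $-2\re U(i\omega)$, and so
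\[
\mu(\omega)=\frac1\pi\re U(i\omega)\ge0 .
\]

Let $\phi$ be smooth with compact support in $(-1,1)$, and let $\Psi(w)=\int\phi(t)e^{wt}\,dt$. Then $|\Psi(w)|$ is at most a constant times $(1+|w|)^{-2}e^{|\re w|}$. For large $\re w$, uniformly in $\im w$,
\[
U(w)=\frac12+\sum_p\frac1{w-\sigma-r_p}+O(e^{-\re w}).
\]
Move the integral of $\Psi U$ from the imaginary axis to a line far to the right. The contribution of the remainder tends to $0$ as the line recedes, and the other terms are evaluated by Laplace inversion. This gives
\[
\frac1{2\pi}\int\hat\phi(\omega)U(i\omega)\,d\omega=\frac{\phi(0)}2+\int_0^1\phi(t)e^{\sigma t}M(t)\,dt .
\]
Adding the same identity for $\phi(-t)$ and using $U(-i\omega)=\overline{U(i\omega)}$, we obtain \eqref{eq:trace}.

A general $\phi$ is approximated by contracting its support and mollifying. The transforms converge in $L^1$, and hence the functions converge uniformly. So \eqref{eq:trace} passes to the limit.

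\section{Proof of Lemma \ref{lem:product}}
The counting function of the sequence $\alpha_j$ is $\lfloor t^\gamma\rfloor$. For $\zeta\in\Omega$, integration by parts gives the classical formula
\[
\log P_0(\zeta)=\zeta\int_0^\infty\frac{\lfloor t^\gamma\rfloor}{t(t+\zeta)}\,dt .
\]
With $t^\gamma$ in place of its integer part, the right-hand side equals $\pi\zeta^\gamma/\sin\pi\gamma$. The error is $O(\log(2+|\zeta|))$, because $|t+\zeta|\ge c(t+|\zeta|)$ and $|t^\gamma-\lfloor t^\gamma\rfloor|\le\min(1,t^\gamma)$. This proves \eqref{eq:P0}.

On the two sides of $\Sigma$, \eqref{eq:P0} shows that $P_0$ grows at most like a fixed power of $|\zeta|$. Each factor $1+\zeta/\alpha_j$ is there at least a positive multiple of $1+|\zeta|$ in modulus. Removing sufficiently many factors therefore gives the required bound on the sides. For $\zeta=-re^{i\varphi}$ each $|1+\zeta/\alpha_j|$ increases with $|\varphi|\le\theta$, so the bound extends to all of $\Sigma$.

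\section{Proof of Lemma \ref{lem:rational}}
All functions are regarded as functions of $z$. The function $I=e^{-s-\sigma}$ is analytic and bounded by $1$ in the disc, with $|I|=1$ almost everywhere on the circle. The function $g$ is a polynomial of degree at most $n$. The proof solves a Toeplitz equation whose symbol is nearly analytic, by the usual Neumann series.

Let $X=e^{i(n\vartheta-v)}$, with Fourier coefficients $X_j$. They are real, because $v$ is odd. For $j\ge1$ the phase $(n+j)\vartheta-v$ has derivative at least $\lambda+j$. Three integrations by parts give
\[
|X_{-j}|\le C\,(V/\lambda)^3(\lambda+j)^{-3}.
\]
Hence, if $c_0$ is small enough,
\[
\tau=\sum_{j\ge1}j\,|X_{-j}|\le CV^3/\lambda^4\le\tfrac13 .
\]

Let $\|\cdot\|$ be the sum of the moduli of the Fourier coefficients. Let $\mathcal P_+$ and $\mathcal P_-$ be the projections onto the frequencies $j\ge0$ and $j<0$. Denote by $Y$ the part of $\bar X\bar I$ with frequencies $j\ge1$. The coefficients of $I$ have modulus at most $1$, so
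\[
\|Y\|\le\sum_{i\ge1}\sum_{j\ge i}|X_{-j}|=\tau .
\]
On series $u$ with nonnegative frequencies consider the operator
\[
\mathcal Ku=\mathcal P_+\bigl(\bar X\,\mathcal P_-(Xu)\bigr).
\]
Each of its two steps involves only the coefficients $X_{-j}$ with $j\ge1$. Therefore $\|\mathcal P_-(Xu)\|\le\tau\|u\|$ and $\|\mathcal Ku\|\le\tau^2\|u\|$. Put
\[
u=-(1-\mathcal K)^{-1}Y,\qquad q=\mathcal P_+(Xu)=Xu-\mathcal P_-(Xu).
\]
Then $q$ is analytic in the disc and has real coefficients. Since $|X|=1$,
\[
\sup|q|\le(1+\tau)\frac{\tau}{1-\tau^2}\le\frac12,\qquad\mathcal P_+(\bar Xq)=u-\mathcal Ku=-Y .
\]
Thus $\bar X(\bar I+q)$ has no positive frequencies.

By hypothesis the function
\[
b=\frac{e^\psi-g}{I}+e^\psi q
\]
is analytic and bounded in the disc, and it has real coefficients. On the circle
\[
\bar z^nb=e^{\bar\psi}\,\bar X(\bar I+q)-\bar z^ng\,\bar I,
\]
and the right-hand side has no positive frequencies. So $b$ is a polynomial in $z$ of degree at most $n$, and
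\[
B=e^{-\sigma}(s+2\sigma)^n\,b
\]
is a real polynomial in $s$ of degree at most $n$. With this choice
\[
\frac{\Delta(s)}{(s+2\sigma)^n}=g+bI=e^\psi(1+qI),
\]
which is bounded away from zero in $H$. A small displacement of the roots of $A$ changes the left-hand side by a uniformly small amount in $H$, and so it creates no zeros there.

\end{document}
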